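# Greedy Linear Decision Trees on Uniform Data: From Dimension Five On, Local Greed Can Be Exponentially Bad

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear decision tree is usually grown from the root down, with each node taking the hyperplane that most reduces impurity. We show that this method can fail completely in every fixed dimension $d\ge5$, even when the labels are noiseless and the points are drawn uniformly from the unit ball. For every large $n$ we construct a two-class target computed by an axis-parallel tree with $\mathrm{polylog}\,n$ leaves. With high probability, the greedy tree for $n$ sample points needs $n/\mathrm{polylog}\,n$ leaves to fit the sample, and it misclassifies at least a $1/2-o(1)$ fraction of the ball however it is stopped or pruned. This holds for the Gini, entropy and twoing criteria. It holds for exhaustive search, and for hill climbing from a sufficiently large polylogarithmic number of hyperplanes through random sample points.

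## 1 Introduction

Suppose that we are given $n$ labeled points in $\mathbb R^d$ and wish to predict the labels of further points from the same source. A *linear*, or *oblique*, decision tree does this by a sequence of tests, each asking on which side of a hyperplane the query lies. The systems CART [3] and OC1 [11] build such trees greedily. They look for a hyperplane whose two sides are as pure as possible, recurse on both sides, and prune the result.

Goodrich, Mirelli, Orletsky and Salowe [7] studied this practice for constant $d$. They gave an NP-completeness result for smallest trees in $\mathbb R^3$ (for unbounded $d$, see also [8]). They then argued in favor of the greedy method, by bounding how close a hyperplane through $d$ random sample points comes to the best single split. Whether good splits add up to a good tree was left to experiment. That question is our subject.

### 1.1 What Is Known about Local Greed

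The general guarantees are polynomial in the depth of the tree, and hence only logarithmic in its size. Cattaneo, Chandak and Klusowski [4] bound the excess squared training error of a greedy oblique tree by $O(1/\text{depth})$, for sums of ridge functions of bounded total variation. Zhan, Liu and Xia [14] prove consistency for every continuous target. Faster rates have needed further hypotheses on the cells of the tree, such as weak learnability [9], sufficient impurity decrease [6, 10], or those of [4, Section 3]. One might hope that fixed dimension and uniform data make such hypotheses unnecessary.

The published lower bounds that we know of leave this hope intact. Those of Blanc, Lange and Tan [1] and of Tan, Klusowski and Balasubramanian [12] concern axis-parallel splits and a growing number of features. The latter paper asks whether similar bounds hold for oblique trees. Cattaneo, Klusowski and Tian [5] show that noise can slow the pointwise convergence of axis-parallel trees.

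### 1.2 Local Greed Can Be No Better than Guessing

We show that the hope is false for the uniform distribution on a ball of any fixed dimension $d\ge5$. There are targets with $k$ leaves on which the greedy method, given $\exp(k^{\Omega(1)})$ samples, does essentially no better than a coin toss. A smallest consistent tree would learn them from $\mathrm{poly}(k)$ samples.

The obstacle to such a bound is that the greedy method must be misled at exponentially many nodes. The target has only polynomially many parts, and nothing can be hidden in the distribution. We overcome this by making the method's own cuts create the temptation for its next mistake.

We work in a cylinder whose height $z$ is irrelevant to the label outside one tiny region. The greedy method is led to shave a long chain of small caps off the wall. Each cut is slightly tilted in $z$, and it forces the next cut to tilt as well. The slivers left by all these cuts make $z$ look informative, so the method halves the cylinder's height. In each half it then shaves off the slivers and continues along the chain, where the tilt is restored to full strength. Every round doubles the number of cells, and almost nothing is learned.

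Chains of gadgets that trigger one another also underlie Vattani's lower bound for $k$-means [13], although his gadgets are unrelated to ours.

## 2 Local Greed Fails even on Uniform Data

An *impurity function* is a concave, Hölder continuous function $I$ on $[0,1]$ that is $C^3$ near $1/2$ and has $I''(1/2)<0$. Suppose a split sends fractions $p$ and $1-p$ of a node to its children, where the mean labels are $m_1$ and $m_0$. Its *gain* is
$$I\big(pm_1+(1-p)m_0\big)-pI(m_1)-(1-p)I(m_0).$$
This covers entropy and the Gini index. It also covers twoing, which for two classes is a multiple of the Gini gain.

> A linear decision tree is **$\gamma$-greedy** for a sample if each of its splits has sample points on both sides, and has empirical gain within $\gamma$ of the best that any hyperplane achieves at that node.

The stopping rule and the leaf labels are arbitrary, so pruned trees are included. Let $\Omega$ be the unit ball of $\mathbb R^d$.

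**Theorem 2.1:** *Fix $d\ge5$ and an impurity function. There is a constant $C$ such that, for every large $n$, some $f:\Omega\to\{0,1\}$ computed by an axis-parallel tree with at most $(\log n)^C$ leaves has the following property. Label $n$ independent uniform points of $\Omega$ by $f$. With probability at least $1-1/n$, every $(\log n)^{-C}$-greedy tree*

1. *disagrees with $f$ on at least a $1/2-o(1)$ fraction of $\Omega$, and*
2. *has at least $n/(\log n)^C$ leaves if it classifies the sample correctly.*

*With probability at least $1-2/n$, the same conclusions hold for the method of [7] with at least $(\log n)^C$ starting hyperplanes. In that method, each starting hyperplane passes through $d$ random sample points of the node and is improved by hill climbing, and the best split found is used.*

Sections 3–5 construct and analyze the cylinder. Section 6 deduces the theorem.

## 3 A Trap in a Cylinder

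Let $K$ be a convex body with the uniform distribution, and let the halfspace $H$ contain a fraction $p$ of it. The *score* of $H$ for a function $g$ is
$$|\mathrm{Cov}_K(g,1_H)|\big/\sqrt{p(1-p)},$$
taken to be $0$ if $p\in\{0,1\}$. Its square is the reduction in variance achieved by the split. We call integrals of $g$ *charges*.

Put $j=d-1$ and $a=d/2\ge5/2$. Let $B$ be the unit ball of $\mathbb R^j$, with volume normalized so that $|B|=1$. Let $\nu$ be the uniform distribution on its boundary sphere $S$. The *cap* with center $c\in S$ and radius $\rho$ is $\{y\in B:\langle c,y\rangle\ge\cos\rho\}$. Its volume is of order $\rho^{2a}$. Points of $B\times\mathbb R$ are written $(y,z)$.

Let $T$ be a large integer, and put $\delta=T^{-3}$ and $v_0=\delta^{2d+4}$. In the list
$$1/v_0,\qquad 1/\xi,\qquad \Lambda,\qquad L,$$
each number is a sufficiently high fixed integer power of the one before. Put $\omega=\Lambda^{-2}$ and $\xi'=\xi^{1/4}$. Implied constants, and positive constants written $c_0$, depend only on $d$. Limits are taken as $T\to\infty$.

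### 3.1 The Track

**Lemma 3.1:** *There is a piecewise smooth unit-speed curve $\Gamma$ on $S$, of length $\ell\asymp L^{j-2}$, with these properties.*

- *(a) Its tangent varies by at most $L^{-0.9}$ on any subarc of length $1/L$.*
- *(b) Any two of its points at distance at most $3L^{-1.05}$ lie on such a subarc.*
- *(c) A cap of radius $\rho$ contains length $O(\ell(\rho+L^{-0.95})^{j-1})$ of it.*
- *(d) A subarc of length $\ell'\le\ell/T$ has length $\ell'\nu(A)+O(\xi\ell/T)$ inside any intersection $A$ of two caps.*

**Proof:** Rotating the first two coordinates divides $S$ into circles, indexed by a hemisphere of dimension $j-2$. Surface measure on $S$ is arc length on the circles times surface measure on the hemisphere. Take spherical coordinates on the hemisphere, replace each angle by its distribution function, and trim $\xi$ from both ends of each range. This parametrizes all but an $O(\xi)$ fraction of the hemisphere by a cube. The parametrization has constant Jacobian and bi-Lipschitz constant $\xi^{-O(1)}$, and the circles involved have radius at least $\xi^{O(1)}$.

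Divide the cube into a grid of $L^{j-2}$ cells. Ordering the last $j-3$ coordinates along a Hamiltonian path gives a spanning $L\times L^{j-3}$ planar grid. Cut this grid into $k\times k$ blocks, where $k=T/\xi$. Run a ribbon of $k$ parallel *lanes* up and down the columns of blocks, and join successive lanes at alternate ends. The result is a Hamiltonian path. Each lane visits exactly $k$ cells of every block outside the first and last rows of blocks.

Let $\Gamma$ revolve along the circles while its index follows this path, advancing one grid edge per revolution. The curvature of the circles is at most $\xi^{-O(1)}$ and the sideways speed is at most $\xi^{-O(1)}/L$, which gives (a). Points separated by more than one radian of rotation lie on circles at least $\xi^{O(1)}/L$ apart. For other pairs, distance is comparable to arc length. This gives (b).

The length of a revolution is proportional, up to a factor $1+o(\xi)$, to the measure of the union of the circles over its grid cell. It can be spread uniformly over that union by moving points at most $\xi^{-O(1)}/L$. This gives (c). In the same way, the $k$ revolutions of a lane in a block can be spread over the circles above that block. So each lane has length $O(\xi\ell/T)$, of which a fraction $\nu(A)+O(\xi)$ lies in $A$. A subarc consists of whole lanes and at most two partial ones, which gives (d). □

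### 3.2 The Charges

Let $h=1.99$. We place two chains of caps along $\Gamma$, using a radius $\theta$ fixed below.

- The *small caps* $C_i$ have radius $\theta$ and centers $\Gamma(ih\theta)$, for $1\le i\le TM$, where $M=\lfloor\ell/(Th\theta)\rfloor$. Those with $(t-1)M<i\le tM$ belong to *round* $t$.
- The *large caps* have radius $\Theta=\Lambda\theta$ and centers $\Gamma(lh\Theta)$, for $l\ge0$. Cap $l$ belongs to the first round $t\le T$ with $(l+T)\Lambda\le tM$. It is omitted if there is no such round.

Each cap has a *depth coordinate* $r=(1-\langle c,y\rangle)/(1-\cos\rho)$, in which it is the set $\{r\le1\}$. For a small cap we also use $s_i=(1-r_i)/\omega$. We call $\{0\le s_i\le1\}$ its *band* and $\{s_i>1\}$ its *top*.

A *piece* $P$ is a cap minus its predecessor, if any, in the same chain. Its *level* is $(1-\delta)^{3t}$ if it is a small piece of round $t$, and $(1-\delta)^{3t+2}$ if it is a large one. Between these lies $W_t=(1-\delta)^{3t+1}$. All these numbers are $1-o(1)$. Put $\alpha_P=\mathrm{level}(P)/\sqrt{|P|}$. Signs alternate along each chain, and the small piece $P_i$ has sign $\varepsilon_i=(-1)^{i-1}$. We abbreviate $\alpha_{P_i}$ to $\alpha_i$.

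The function $g$ vanishes for $y\notin B$. For $y\in B$ it is the sum of the following terms.

- Each large piece contributes $\pm\alpha_P1_P$, according to its sign.
- Each small piece contributes $\varepsilon_i\alpha_i$ on its part of the top, and $\varepsilon_i\alpha_i/2$ on its part of the band.
- Let $\psi=1_{[-1,2]}-1_{(2,5]}$. Each $i\ge2$ contributes a *coupler*
$$-\varepsilon_i\Lambda\alpha_i\cos(4\pi s_{i-1})\,1_{[0,1]}(s_{i-1})\,\psi(s_i).$$
- Coupler $1$ is $-\Lambda\omega\alpha_1\,\mathrm{sgn}(z-\frac12)\,\psi(s_1)$. It is the only term that depends on $z$.

It remains to fix $\theta$. For small caps spaced $h\theta$ apart on a great circle, let $q\asymp\theta^{2a}$ be the volume of a piece. Let $b\asymp\omega q$ be the volume of the part of a band outside both neighboring caps. Choose $\theta$, by continuity, so that
$$\frac{\ell}{Th\theta}\cdot\frac{b}{8\sqrt q}=1-\delta. \tag{1}$$
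Then $\omega\theta^a\asymp1/M$ and $\theta\asymp(T\Lambda^2/L^{j-2})^{2/(j-1)}$. Since $j\ge4$, we get $\Lambda^{d+1}\theta\le L^{-1.25}$. Thus, by Lemma 3.1(a,b), near any cap the track is a single, almost straight strand. The number of caps and $\|g\|_\infty$ are polynomial in $T$.

We often rescale affinely near a cap, using its depth $r$ and its tangential coordinates $x\in\mathbb R^{j-1}$ in units of its radius. In the limit, $B$ becomes the paraboloid $\{r\ge|x|^2\}$, and the neighboring caps become $\{r+h^2\pm2hx_1\le1\}$. Consecutive bases cross transversally in a *ridge*, which is a $(j-2)$-dimensional ball of constant radius. Caps of one chain that are not consecutive are disjoint.

### 3.3 The Schedule

A *slab* is the part of $B\times\mathbb R$ between two non-vertical hyperplanes that do not meet over $B$. Let $\zeta\in[0,1]$ be the relative height of a point on its vertical chord. Let $\tau(y)$ be the length of that chord, scaled so that $\tau(0)=1$. The function $\tau$ is affine, and we measure volume by $\tau(y)\,dy\,d\zeta$. For a set $A$, write $A_\zeta=\{y:(y,\zeta)\in A\}$. Each level set of $\zeta$ lies in a hyperplane, so the slices $H_\zeta$ of a halfspace are caps.

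Start with a slab whose faces are within $\xi$ of $z=0$ and $z=1$. Round $t$ of the *schedule* has three phases. Inclusions are meant within the current slab.

1. *Shave* the small pieces of round $t$ in order. Put $\sigma_i(\zeta)=\zeta$ if $\varepsilon_i=1$, and $\sigma_i(\zeta)=1-\zeta$ otherwise. To shave $P_i$ is to remove a halfspace $H$ with
$$\{s_i\ge\sigma_i(\zeta)+\xi\}\subseteq H\subseteq\{s_i\ge\sigma_i(\zeta)-\xi\}.$$
2. *Bisect*: split by a hyperplane on which $|\zeta-\frac12|\le\xi^{1/3}$ over all of $B$, and continue on either side.
3. Shave the large pieces of round $t$ in order. This means removing a halfspace between $\{r\le1-u_0\}$ and $\{r\le1+u_0\}$, where $u_0=\Lambda^{-a-3/2}$.

A cell is *good* if it results from a proper initial part of the $T$ rounds. The first unshaved piece of a chain is its *head*. A good cell has the following properties.

- It has $\tau=1+O(T\xi^{1/3})=1+O(\xi')$.
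- Everything shaved lies within $O(\Theta^2)$ of the wall. So the cell has volume $1-O(\Theta^2)$, and this deficit is absorbed in every error term below.
- The height coordinate used in phase 1 of a round equals $\chi(\zeta)=\zeta$ until the bisection. From then until the next bisection it equals $\chi(\zeta)+O(\xi')$, where $\chi(\zeta)$ is $\zeta/2$ or $(1+\zeta)/2$.

**Theorem 3.2:** *In a good cell the best score for $g$ is $1-o(1)$. Every split whose score is within $\Lambda^{-d}$ of the best performs the next step of the schedule.*

We prove this in the next two sections, in which $K$ is a good cell in round $t$.

## 4 No Other Split Competes

For a cap $H$, let $G_\zeta(H)=\int_{H\cap K_\zeta}g\tau\,dy$. Let $J$ be the set of shaved small pieces of round $t$ whose centers come after those of all shaved large caps. These pieces are consecutive.

**Lemma 4.1:** *For every $\zeta$ and every cap $H$ of radius $\rho$,*
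$$|G_\zeta(H)|=O\big(T(\rho+L^{-0.95})^{j-1}\big), \tag{2}$$
$$G_\zeta(H)=4W_t\frac{|J|}{M}\Big(\chi(\zeta)-\frac12\Big)\int_H\tau\,d\nu+O(\xi). \tag{3}$$
*In phase 3 the error in (3) is $O(\xi')$ instead.*

**Proof:** Let $U$ be the sum of the terms of the unshaved pieces. We first show that these terms cancel.

Cut the track into *runs* of about $\Lambda^{d+1}$ small steps. Suppose a run lay on a great circle and $\tau$ were constant on it. Apart from a first piece and at most one change of level, the unshaved terms of either chain would then be successive rotations of one function, with alternating signs. The successive rotations of a single point enter and leave $H$ at most twice. So the run would put charge $O(\Theta^a)$ into $H$.

By Lemma 3.1(a), straightening a run moves its centers by $O(\Lambda^{d+1}L^{-0.9}\theta)$. Also, $\tau$ varies by $O(L^{-1.25})$ on a run. Both changes are negligible. Hence $U$ contributes $O(\Theta^a/\Lambda^{d+1})=O(\Lambda^{-3/2}/M)$ per small step of each run that meets $H$.

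The difference $g1_{K_\zeta}-U$ has the following parts. The first and last rows include anything that a cut takes from the next piece.

| Part | Absolute charge |
|---|---|
| Remains of a shaved small piece | $O(\omega\theta^a)=O(1/M)$ |
| A coupler | $O(\Lambda\omega^2\theta^a)=O(\Lambda^{-1}/M)$ |
| Large terms removed with a small cap | $O(\Lambda^{-a}\theta^a)=O(\Lambda^{-1/2}/M)$ |
| Remains of a shaved large piece | $O(u_0\Theta^a)=O(\Lambda^{1/2}/M)$ |

There is one large piece per $\Lambda$ small steps, so Lemma 3.1(c) gives (2).

For (3), the function $U$ and the last three rows contribute $O(T\Lambda^{-1/2})=O(\xi)$ in all. Since $h<2$, a small cap whose center lies between those of two shaved large caps has been removed entirely. So, with $O(T\Lambda)$ negligible exceptions, the first row consists of the bands of $J$, trimmed by the neighboring cuts. By (1), the band of $P_i$ retains charge
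$$\frac{4W_t}{M}\big(\varepsilon_i\sigma_i(\chi(\zeta))+O(\xi)\big)=\frac{4W_t}{M}\Big(\chi(\zeta)-\frac12+\frac{\varepsilon_i}2+O(\xi)\Big),$$
times the value of $\tau$ at its center. In phase 3, $\xi'$ replaces $\xi$.

By Lemma 3.1(d), only $O(\xi M)$ of these centers lie within $3\theta$ of the rim of $H$. We may ignore them. The terms $\varepsilon_i/2$ then cancel in consecutive pairs, up to a total of $O(\xi)$. Finally, Lemma 3.1(d), applied to the intersections of $H$ with the superlevel sets of $\tau$, turns the remaining sum into the integral in (3). □

### 4.1 Unbalanced Splits

**Lemma 4.2:** *Let $H$ be a cap of radius $\rho\le\delta$, and let $v=|H\cap K_\zeta|$. Then, with $P$ ranging over the heads,*
$$|G_\zeta(H)|\le\max\Big\{(1-c_0)\sqrt v,\ \max_P\alpha_P|H\cap P\cap K_\zeta|\Big\}+o(\delta)\sqrt v .$$

**Proof:** Let $R$ be a large constant. If $\rho\ge R\Theta$, then $v\ge|H|/2$. If also $\rho\le L^{-1.05}$, then $H$ meets only one strand, whose absolute charge in $H$ is $O(\rho\Theta^{a-1})\le\sqrt v/2$. If $L^{-1.05}\le\rho\le\delta$, then (2) is $o(\rho^a)$, because $j-1\ge a+\frac12$ and $0.95(j-1)>1.05a$.

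So let $\rho\le R\Theta$. Then $H$ meets $O(\Lambda)$ couplers and remains of small pieces. Each has $L^2$ norm $O(1/\Lambda)$, and their supports have bounded overlap. It also meets $O(1)$ remains of large pieces, of norm $O(\sqrt{u_0})$. By Cauchy–Schwarz, all of these contribute $O(\Lambda^{-1/2})\sqrt v$.

If $\rho\le\Lambda^{1/2}\theta$, the large terms contribute $O(\Theta^{-a}v)=O(\Lambda^{-a/2})\sqrt v$. If $\rho>\Lambda^{1/2}\theta$, the unshaved small pieces contribute $O(\Lambda^{-3/4})\sqrt v$. To see this, note that $H$ meets $O(\rho/\theta)$ of them. If it meets any, then it meets no shaved large cap, since the large chain lags by $T$ steps. In that case $v\ge|H|/2$.

We are left with the unshaved pieces of one chain. It suffices to bound the charge of those of one sign, and we may drop the factor $\tau=1+o(\delta)$.

Suppose $H$ meets just one such piece $P$, and $P$ is not the head. Then both flat faces of $P$ pass through the interior of $K_\zeta$ near the center of their ridge. There we find disjoint translates $A-w$, $A$, $A+w$ in $K_\zeta$, of volume $c_0|P|$, with $A$ inside $P$ and the other two outside it. A halfspace that contains $y$ contains $y-w$ or $y+w$. So $H\cap K_\zeta$ and $P$ differ in volume at least $|A|$. This gives $\alpha_P|H\cap P\cap K_\zeta|\le(1-c_0)\sqrt v$, with a smaller $c_0$.

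Suppose next that $H$ meets $m\ge2$ such pieces. Measure radii and volumes in units of one cap of the chain. Centers of caps of equal sign are at least $3.98-o(1)$ apart. The coordinate $x_1$ has a symmetric unimodal distribution in a cap, so each piece has volume at least $0.99$. There are three cases.

- *$\rho\le1.4$.* Then $m=2$, and both centers are at least $1.57$ from the center of $H$. In each of the two caps, $H$ contains only points beyond $0.17$ in one tangential direction. These have volume at most $0.415+o(1)$. The charge is at most $\sqrt{0.84/0.99}\,\sqrt v$.
- *$1.4<\rho<1.98$.* Then $m=2$, and $H$ cannot also reach a shaved cap of the chain. The charge is at most $(2\cdot1.4^{-5/2}+o(1))\sqrt v<0.9\sqrt v$.
- *$\rho\ge1.98$.* Then $m\le1.3\rho$, and $H$ meets at most $3\rho$ shaved caps of the chain. So $v\ge0.8\rho^d$, and the charge is at most $1.5\rho^{-3/2}\sqrt v<0.6\sqrt v$. □

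Call a split *unbalanced* if one side, which we name $H$, has $v=\mathrm{vol}(H\cap K)\le v_0$. Call it *balanced* otherwise.

**Lemma 4.3:** *Let $P$ be the head of higher level, and let $\lambda$ be that level. The best unbalanced split has score $\lambda+o(\delta)$. If an unbalanced split has score at least $\lambda-o(\delta)$, then $H\cap K$ differs from $P\times[0,1]$ in volume $o(|P|)$.*

**Proof:** By (3), $K$ has charge $O(1)$. So the score is $|\int G_\zeta(H_\zeta)\,d\zeta|/\sqrt v+o(\delta)$. By the estimates in the previous proof, the cap of $P$ achieves $\lambda-o(\delta)$.

The heights at which $H_\zeta$ has radius above $\delta$ have measure $O(v/\delta^d)$. By (2), they contribute $O(Tv/\delta^d)=o(\delta)\sqrt v$. At the other heights apply Lemma 4.2, with $v_\zeta=|H_\zeta\cap K_\zeta|$. The term for $P$ in the maximum is at most $\lambda\sqrt{v_\zeta}$, and the other terms are at most $(1-\delta)\lambda\sqrt{v_\zeta}$. Since $\int\sqrt{v_\zeta}\,d\zeta\le(1+o(\delta))\sqrt v$, the upper bound follows.

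If the score is at least $\lambda-o(\delta)$, the heights where $P$ does not attain the maximum can contribute only $o(\sqrt v)$. Hence $H\cap K$ meets $P\times[0,1]$ in volume at least $(1-o(1))\sqrt{v|P|}$, which gives the last claim. □

### 4.2 Balanced Splits

For a halfspace $H$, let $\varphi(y)$ be the fraction of the slab's chord over $y$ that lies in $H$. Put
$$p=\int_B\tau\varphi\,dy,\qquad V=\int\tau\Big(\varphi-\frac12\Big)^2d\nu\le\frac14 .$$

**Lemma 4.4:** *We have*
$$2\int\tau\varphi(1-\varphi)\,d\nu\le(1-V/10)\sqrt{p(1-p)}. \tag{4}$$
*Also, every cap $A$ satisfies $\big|\nu(A)-|A|\big|\le0.46\sqrt{|A|(1-|A|)}$.*

**Proof:** Let $\mu_1$ and $\nu_1$ be the laws of one coordinate $x$ in $B$ and on $S$. Their densities are proportional to $(1-x^2)^{(j-1)/2}$ and $(1-x^2)^{(j-3)/2}$. Therefore
$$\frac{d\mu_1}{d\nu_1}=\frac{j(1-x^2)}{j-1}\le\frac43,\qquad \int\Big(\frac{d\nu_1}{d\mu_1}\Big)^2d\mu_1=1+\frac2{j(j-3)}\le\frac32 .$$

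Inequality (4) is trivial if $H$ is vertical. Otherwise $\varphi$ is an affine function divided by $\tau$ and truncated to $[0,1]$. So each of $\varphi$ and $\varphi-\frac12$ is within a factor $1+o(1)$ of a function of one linear coordinate. By symmetry, assume $p\le\frac12$.

If $p\le\frac1{20}$, use Cauchy–Schwarz and $\varphi^2(1-\varphi)^2\le\frac4{27}\varphi$. The left side of (4) is at most $\sqrt{(8/9+o(1))p}\le0.97\sqrt{p(1-p)}$, which suffices.

If $p>\frac1{20}$, let $X=(1-2p)^2\le0.81$. Jensen's inequality gives $X\le(\frac{16}3+o(1))V$. Therefore
$$2\sqrt{p(1-p)}=\sqrt{1-X}\ge1-0.7X\ge1-3.8V.$$
Twice the left side of (4) is $1-4V$, which is at most $(1-V/5)(1-3.8V)$.

For $j\ge5$, the claim about caps follows from Cauchy–Schwarz, because $d\nu_1/d\mu_1$ has variance at most $0.2$. For $j=4$ we may assume that $A$ has radius $\rho\le\pi/2$. Then $\nu(A)-|A|=\frac2{3\pi}\sin^3\rho\cos\rho$ and $|A|\ge\frac8{15\pi}\sin^5\rho$. So the square of the ratio is at most $\frac5{3\pi}\sin\rho\cos^2\rho<0.21$. □

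**Lemma 4.5:** *Balanced splits have score at most $W_t+o(\delta)$ in phase 1, and at most $0.97$ in phase 3. Theorem 3.2 holds in phase 2.*

**Proof:** Over each $y$, the integral of $\zeta-\frac12$ on $H$ is $\pm\varphi(1-\varphi)/2$, with the same sign for all $y$. So in phases 1 and 2, (3) shows that the score is
$$\frac{2W_t(|J|/M)\int\tau\varphi(1-\varphi)\,d\nu+O(\xi)}{\sqrt{p(1-p)}} .$$
By (4), this is at most $W_t(1-V/10)+O(\xi/\sqrt{p(1-p)})$. The error term is $o(\delta)$.

In phase 2 we have $|J|=M$, and the hyperplane $\zeta=\frac12$ scores $W_t-O(\xi)$. Both heads have level at most $(1-\delta)W_t$, so Lemma 4.3 excludes unbalanced splits. A nearly best split therefore has $V=o(1)$. It follows that $p=\frac12+o(1)$, and then that $V=O(\xi)$.

Now $\varphi-\frac12$ is within a factor $1+o(1)$ of an affine function truncated to $[-\frac12,\frac12]$. The bound on $V$ forces the coefficients of this function to be $O(\sqrt\xi)$. So the split is a bisection.

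In phase 3 we have $\chi(\zeta)-\frac12=\frac12(\zeta-\frac12)\pm\frac14$. By (3), the covariance is at most
$$\int\tau\varphi(1-\varphi)\,d\nu+\int_0^1\big|\nu(H_\zeta)-|H_\zeta|\big|\,d\zeta+O(\xi')$$
in absolute value. By Lemma 4.4 and concavity, this is at most $(0.5+0.46+o(1))\sqrt{p(1-p)}$. □

## 5 Errors Do Not Accumulate

**Proof of Theorem 3.2:** Phases 1 and 3 remain. In both, the scheduled piece $P$ is the head of higher level. By Lemmas 4.3 and 4.5, a nearly best split $H$ agrees with $P\times[0,1]$ up to volume $o(|P|)$. In the rescaled coordinates of its cap $C$, it follows that
$$H=\{r\le1-A(x,\zeta)\},$$
where $A$ is affine and the norm $\|A\|$ of its coefficients is $o(1)$. Strictly, the affine coordinate is $\zeta\tau(y)$. But $\tau$ is constant up to $O(\Theta)$ near $C$, which is negligible here. Since $|x|=O(\sqrt r)$ on $B$, the halfspace $H$ contains no distant points of the slab.

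If $P$ is large, regard all of $C$ as its top, and put $u=\|A\|$. If $P$ is small, put $u=\|A\|+\omega$. Take the volume of the top within $K$ as the unit of volume, and divide $g$ by $\pm\alpha_P$, using the sign of $P$.

Let $g_0$ equal $1$ on the top and $\frac12$ on the band. Outside $C$, let it equal the term of the next piece of the chain, which is nonpositive. With $v=\mathrm{vol}(H\cap K)=1+O(u)$, we have
$$\int_{H\cap K}g_0=\frac{1+v}2-D(H).$$
Here $D(H)=O(u)$, and $2D(H)$ is at least the volume of the top missed by $H$ plus the volume of $H\cap K$ outside $C$.

Let $E(H)=\int_{H\cap K}(g-g_0)$. Since $(1+v)/(2\sqrt v)=1+O(u^2)$, the score is a fixed number $1+o(1)$ times
$$1-D(H)+E(H)+O\big(u^2+u|E(H)|+\Lambda^{-d}\big). \tag{5}$$
So leaving the band is penalized to first order, while the position within the band is decided by $E$.

*Large pieces.* Here $D(H)\ge c_0u$ and $E=o(1)$. Compare $H$ with $C$. They differ only in the zone $|r-1|=O(u)$. This zone meets the remains of the previous large piece in volume $O(uu_0)$. The track crosses the zone transversally, so the zone meets the remains of $O(1+\Lambda u)$ small pieces and couplers. Each has charge $O(\omega\Lambda^{-a})$ in our units. So (5) gives
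$$c_0u\le o(u)+O(\Lambda^{-a-2}).$$
Hence $u=o(u_0)$, as required.

*Small pieces.* Let $P=P_i$. Write $H=\{s_i\ge\sigma\}$, where $\sigma=A/\omega$. Compare $H$ with $H^*=\{s_i\ge\sigma_i(\zeta)\}$, for which $D$ is negligible.

Let $X$ be the part of $E$ that comes from couplers, so $X=O(\Lambda\omega^2)$. The rest of $E$ has two sources. The large terms have density $O(\Lambda^{-a})=O(\omega)$. The remains of $C_{i-1}$ lie in a transversal strip of width $O(\omega)$. So the rest of $E$ is $O(\omega)$, and it differs by $O(\omega u)$ between $H$ and $H^*$. Thus (5) gives
$$0\le D(H)\le X(H)-X(H^*)+O(u^2). \tag{6}$$

Let $\eta$ be the largest distance from $\sigma$ to $[0,1]$ on the set $\{|x|\le\frac12,\ 0\le\zeta\le1\}$. Then $u=O(\omega(1+\eta))$. Because $\sigma$ is affine, that distance is at least $\eta/2$ on a subset of measure $c_0\min(1,\eta)^j$. Hence
$$D(H)\ge c_0\,\omega\eta\min(1,\eta)^j.$$
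If $\eta\ge1$, then (6) gives $u=O(\Lambda\omega^2+u^2)$, which is impossible since $\omega\le u=o(1)$. So $u=O(\omega)$, and (6) gives $\eta=O(\Lambda^{-1/d})$. In particular, $\sigma\in[-0.6,1.6]$ over the whole base of the cap.

Write the coefficient of $\zeta$ in $\sigma$ as $\varepsilon_i(1-w)$. The definition of $\eta$ gives
$$w\ge-2\eta,\qquad\|\sigma-\sigma_i\|=O(\eta+|w|). \tag{7}$$
It remains to show that the couplers make $w$ small. Only couplers $i$ and $i+1$ meet $H$ or $H^*$.

Near a ridge, use as affine coordinates the two variables $s$ together with coordinates along the ridge. When either variable $s$ moves by $O(1)$, the vector $x$ moves by $O(\omega)$, and so do $\sigma$ and the wall of $B$.

For coupler $i+1$, integrate over $s_{i+1}$ first. Membership in $H\cap K$ is independent of $s_{i+1}$, except on an $O(\omega)$ fraction of the other coordinates. Since $\int\psi=0$, this coupler contributes $O(\Lambda\omega^3)$ to $X(H)$, and likewise to $X(H^*)$.

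For coupler $i\ge2$, both $H$ and $H^*$ have their boundaries where $\psi(s_i)=1$. The cell $K$ ends at $s_{i-1}=\sigma_{i-1}(\chi(\zeta))+O(\xi')$. Here $\chi(\zeta)=\zeta$, unless a bisection has occurred since $P_{i-1}$ was shaved. Integrating the cosine up to this point gives
$$\frac{\sin\big(4\pi\sigma_{i-1}(\chi(\zeta))\big)}{4\pi}=-\frac{\varepsilon_i\sin(4\pi\chi(\zeta))}{4\pi},$$
up to $O(\xi')$. This error enters $X(H)-X(H^*)$ only through the region between the two boundaries. Let $\bar\sigma(\zeta)$ be the average of $\sigma$ over the ridge. Then $X(H)-X(H^*)$ is a positive quantity of order $\Lambda\omega^2$ times
$$-\varepsilon_i\int_0^1\sin(4\pi\chi(\zeta))\,\big(\bar\sigma(\zeta)-\sigma_i(\zeta)\big)\,d\zeta+O\big(\xi'\|\sigma-\sigma_i\|+\omega\big).$$

Now $\bar\sigma-\sigma_i$ is a constant minus $\varepsilon_iw\zeta$. For each of the three possible functions $\chi$, the sine has mean zero. So the main term is
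$$w\int_0^1\zeta\sin(4\pi\chi(\zeta))\,d\zeta,$$
which equals $-w/(4\pi)$ or $-w/(2\pi)$. For $i=1$, the same computation over the whole band, with $\mathrm{sgn}(\zeta-\frac12)$, gives the main term $-w/4$.

In every case, (6) yields $w\le O(\xi'\|\sigma-\sigma_i\|+1/\Lambda)$. Together with (7), this gives $\|\sigma-\sigma_i\|=O(\Lambda^{-1/d})=o(\xi)$. So $H$ shaves $P_i$. □

## 6 From the Cylinder to Samples in the Ball

We use one stability fact repeatedly. Let $|g|\le1$. If $p$ and the normalized integrals of $g$ over $H\cap K$ and $K$ change by at most $\epsilon$, then the score changes by $O(\sqrt\epsilon)$. This holds because the covariance is $O(p(1-p))$. Similarly, the gain is a Hölder continuous function of the four masses of the two classes on the two sides.

We need further parameters $1/m,\kappa,\eta,\eta',\lambda,\gamma,1/n_0,\beta$. They are chosen in this order, each a sufficiently small inverse power of $T$. Constants may now depend on $I$.

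### 6.1 Cutting the Ball into Cylinders

Divide $-1\le z\le1$ into $m$ equal *layers*, numbered upward. A layer is *central* if it lies in $|z|\le1-1/T$. In a central layer $l$, scale $B\times[0,1]$ to be the largest coaxial cylinder inside $\Omega$, and let $g_l$ be the scaled copy of $g$. In other layers let $g_l=0$. Define $F=l+\kappa g_l$ on layer $l$.

The next lemma is a stable form of the classical fact [3] that a best split separates high means from low ones.

**Lemma 6.1:** *Let $K$ be the part of $\Omega$ between two hyperplanes that are within $\eta$ of layer boundaries at least two layers apart. Every split whose score for $F$ is within $\eta'$ of the best is within $\eta$ of an intermediate layer boundary.*

**Proof:** Let $s$ be the best score. An intermediate boundary shows that $s\ge m^{-O(1)}$. So both sides of a nearly best split contain a fraction at least $m^{-O(1)}$ of $K$.

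Let $\Phi(p)$ be the largest covariance of $F$ with any subset of $K$ of fraction $p$. Let $p_l$ be the fraction above the $l$-th boundary. Since $F$ jumps by at least $\frac12$ at each boundary, $\Phi(p_l)$ is attained by a halfspace. Thus $\Phi(p_l)\le s\sqrt{p_l(1-p_l)}$.

Consider the interval of $p$ that corresponds to one layer. It has length $\Delta\ge m^{-O(1)}$. At distance $x$ from its nearer end, $\Phi$ exceeds its chord by at most $2\kappa\|g\|_\infty x$. The function $\sqrt{p(1-p)}$ exceeds its chord by at least $\Delta x/2$. Since $\kappa$ is small,
$$s\sqrt{p(1-p)}-\Phi(p)\ge m^{-O(1)}x.$$

Take the side of a nearly best split that has positive covariance. Its fraction $p$ is within $m^{O(1)}\eta'$ of an intermediate $p_l$, and its covariance is within $\eta'$ of $\Phi(p)$. Because of the jump, it differs from the halfspace above that boundary on a fraction at most $m^{O(1)}\eta'$ of $K$. Finally, $K$ contains a ball of radius $1/m$ centered on that boundary. So the two hyperplanes are within $m^{O(1)}\eta'\le\eta$ of each other on $\Omega$. □

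Consider a tree whose splits are within $\eta'$ of the best score for $F$. By Lemma 6.1, it first cuts $\Omega$ into approximate layers. In a central layer it then follows the schedule, by Theorem 3.2 and induction. To justify this, compare a cell with its intersection with the layer's infinite cylinder. There are two discrepancies.

First, the cell extends beyond the wall by a fraction $O(T/m)$ of its volume. This changes scores for $g_l$ by $O(\|g\|_\infty\sqrt{T/m})=o(\Lambda^{-d})$.

Second, the cell may contain slivers of the adjacent layers. During the first $\lceil\log_2T\rceil$ rounds these form a fraction $O(\eta mT)$ of it, so they change scores for $F$ by $o(\kappa\Lambda^{-d})$. After those rounds we abandon the highest and lowest cells of the layer. The others lie wholly inside it.

Call a node *tracked* if it spans several layers, or if it corresponds to a good cell in a central layer and has not been abandoned. The argument needs nearly best splits only at tracked nodes. The polar layers, shaved caps and abandoned cells together form an $o(1)$ fraction of $\Omega$.

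A tracked cell $K$ has $\mathrm{poly}(T)$ facets, and its best score for $F$ is at least $\kappa/2$. Its vertical chords have length at most $m^{O(1)}\mathrm{vol}(K)$, where volume is now ordinary volume in $\mathbb R^d$.

### 6.2 Labels and Samples

**Proof of Theorem 2.1:** Let $T=\lceil\log_2n\rceil$ and $\bar f=\frac12+\lambda F$, so that $\bar f=\frac12+o(1)$. By Taylor's theorem, the gain of a split for $\bar f$ is
$$\big(\tfrac12|I''(\tfrac12)|+O(\lambda m)\big)\,\lambda^2\cdot(\text{score for }F)^2 .$$
So a split within $3\gamma$ of the best gain for $\bar f$ is within $\eta'$ of the best score for $F$.

*The target.* Within each half of a layer, $\bar f$ depends only on $y$. Divide $[-1,1]^j$ into cubes of side $\beta$. In each product of a cube and a half-layer, use one threshold on $y_1$ to define $f\in\{0,1\}$ with the same mean as $\bar f$. An axis-parallel tree with $O(m\beta^{-j})=\mathrm{poly}(T)$ leaves computes $f$.

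Let $A$ be a convex subset of a tracked cell $K$. Within a half-layer, the length of the vertical chord of $A$ is a function of $y$ with convex superlevel sets. The boundary of each such set meets cubes of total volume $O(\beta)$. Integrating over the levels and summing over the half-layers gives
$$\Big|\int_A(f-\bar f)\Big|\le m^{O(1)}\beta\,\mathrm{vol}(K). \tag{8}$$

*The sample.* Let $\mu$ be the uniform distribution on $\Omega$, and let $\mu_n$ be the empirical distribution. We use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1]. Suppose a family of sets induces at most $e^D$ subsets on any $2n$ points, where $D\ge\log n$. Then, with probability at least $1-1/n$, all its members satisfy
$$|\mu_n(A)-\mu(A)|=O\big(\sqrt{\mu(A)D/n}+D/n\big).$$

Apply this to polyhedra with at most one more facet than a tracked cell can have, intersected with either class of $f$. Then $D=\mathrm{poly}(T)$, independently of $n_0$ and $\beta$. Together with (8), this shows that in a tracked cell with $\mu(K)\ge n_0/n$, every empirical gain is within $\gamma$ of the gain for $\bar f$. So at such cells a $\gamma$-greedy tree behaves as in Section 6.1.

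Call a tracked node *terminal* if it is the first on its path with $\mu(K)\le4n_0/n$. Its mass is at least $n_0/n$. The schedule does not end before this point, since $2^{-T}\le1/n$. Thus all but an $o(1)$ fraction of $\Omega$ lies in terminal nodes, or in tracked leaves of larger mass.

Every tracked cell of mass at least $n_0/n$ contains sample points of both classes. So a tree that fits the sample has no such leaf. It therefore has at least $n/(5n_0)$ terminal nodes, which proves part 2.

A terminal node contains $O(n_0)$ sample points, so it has $O(n_0)$ leaves below it. Each of these leaves $A$ is convex. By (8),
$$\sum_A\Big|\int_A\big(f-\tfrac12\big)\Big|\le\big(o(1)+m^{O(1)}n_0\beta\big)\mathrm{vol}(K)=o(\mathrm{vol}(K)).$$
The same bound holds for a tracked leaf. So every labeling of the leaves errs on at least a $1/2-o(1)$ fraction of $\Omega$, which proves part 1.

*Random starting hyperplanes.* Take a tracked cell of mass at least $n_0/n$. By John's theorem, we may map it affinely to lie between concentric balls of radii $1$ and $d$. Its best split for $\bar f$ has gain at least $1/\mathrm{poly}(T)$, so each side holds at least a $1/\mathrm{poly}(T)$ fraction. By convexity, the cell contains a ball of radius $1/\mathrm{poly}(T)$ centered on that hyperplane.

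Inside this ball, take a regular simplex with $d$ vertices on the hyperplane, and surround each vertex by a tiny cube. For a suitable inverse polynomial side length, every hyperplane that meets all $d$ cubes has gain for $\bar f$ within $\gamma$ of the best. For large enough $n_0$, each cube holds a $1/\mathrm{poly}(T)$ fraction of the node's sample points.

So each random start has this property with probability $1/\mathrm{poly}(T)$. Among $(\log n)^C$ starts, one has it except with probability $n^{-2}$. The split finally chosen has at least as much empirical gain, so it is within $3\gamma$ of the best gain for $\bar f$. A union bound over the at most $n$ internal nodes completes the proof. □

### 6.3 Smooth Targets

The same trap shows that the logarithmic rates of Section 1.1 cannot be made polynomial uniformly over smooth targets, even for uniform data.

**Theorem 6.2:** *Fix $d\ge5$ and an integer $k\ge1$. There is a constant $C$ such that, for every large $N$, some function on $\Omega$ of $C^k$ norm at most $1$ has the following property. Every piecewise constant regression tree with at most $N$ leaves, whose hyperplane splits maximize the reduction in variance under the uniform distribution, has mean squared error at least $(\log N)^{-C}$.*

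**Proof:** Take $T=2\lceil\log_2N\rceil$. Extend the outermost layers beyond $|z|=1$, and convolve $F$ with a smooth kernel of radius $\beta$.

The function $F$ has polynomially bounded values and total variation. So on cells of inverse polynomial volume, smoothing changes it by $\mathrm{poly}(T)\sqrt\beta$ in root mean square. This covers the tracked cells through round $\lceil\log_2T\rceil$. Within distance $\beta$ of any later tracked cell, $F$ agrees with a function of $y$ alone, because coupler 1 has been shaved away. Since $\tau=1+o(1)$, the same bound holds on these cells.

Scores therefore change by less than $\eta'/2$, and Section 6.1 applies. A tree with $N$ leaves reaches round $T$ on only an $o(1)$ fraction of $\Omega$. So most of $\Omega$ lies in tracked leaves. The variance in such a leaf is at least the square of its best score, and hence at least $\kappa^2/5$. Dividing the function by $\mathrm{poly}(T)$ makes its $C^k$ norm at most $1$ without changing the best splits. □

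The exponents in these theorems are large, so the results are asymptotic and do not conflict with the experiments in [7]. They do not cover $d\le4$, uniform data in a cube, lookahead, forests, or searches with few starting hyperplanes. The condition $d\ge5$ enters through (1), where it lets the caps be much smaller than the gaps between strands of the track. We do not know whether five is the true threshold.
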